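# Duality in Multistage Stochastic Programming with Polyhedral Constraints and General Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite scenario tree, a convex piecewise linear-quadratic stochastic program and its Fenchel dual have the same optimal value unless both are infeasible. We extend this equality to finite-horizon problems on arbitrary probability spaces, in two settings. In the first, the matrices vary along a finite tree with transition probabilities bounded away from zero, the constraints are linear with square integrable right sides, and the costs are convex with at most quadratic growth. Primal feasibility then excludes a duality gap. So does dual feasibility if the right sides are bounded. In the second, the matrices and the piecewise linear-quadratic functions are deterministic, the cost vectors and right sides are bounded, and both problems may contain conditional expectations of future decisions. Feasibility of either problem then suffices, with bounded controls on both sides. Optimal solutions need not exist. In the first setting, adjoining finitely many induced constraints restores dual attainment when the value is finite, and leads to stagewise optimality conditions.

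## 1. Introduction

Rockafellar [1] developed Fenchel duality for multistage stochastic programs whose states and prices evolve over a finite scenario tree. His duality theorem is strongest in the piecewise linear-quadratic case [1, Theorem 6(c)]. There the primal and dual values agree as soon as one problem is feasible, and both are attained when finite. The proof is finite-dimensional. We ask how much survives when the random data have general distributions.

The existing general theory uses hypotheses that have no counterpart in that statement. Rockafellar and Wets excluded a gap by confining decisions to compact sets [2], and obtained integrable multipliers under strict feasibility and recourse conditions [3]. The broadest results we know are those of Pennanen and Perkkiö. Their theorem on the absence of a gap [4, Assumption 30 and Theorem 31] requires primal feasibility, a strengthened dual feasibility, and that the adapted directions of recession form a linear space. Their theorem on dual solutions [5] requires a continuity property of the value function and an extension of relatively complete recourse. Recent work on stochastic Bolza problems [6] assumes bounded recourse.

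We show that none of these additional hypotheses is needed for equality of values, provided the randomness of the *matrices* is limited. Theorem 3 keeps the matrices on a finite tree, with transition probabilities bounded below, while costs and right sides have arbitrary dependent distributions subject to growth and moment conditions. It contains the equality of values in [1, Theorem 6(c)]. It also covers problems with one-sided recession directions and no optimal solution, which lie outside [4, Theorem 31]. Our results do not contain those of [4] and [5], where general random matrices are allowed.

Theorem 6 goes further in a different respect. With deterministic matrices and piecewise linear-quadratic functions, and bounded random vectors as the remaining data, it allows constraints on conditional expectations of future decisions. The class of problems is then closed under dualization, as in the model of Rockafellar and Wets [7] for finite probability spaces. Such constraints induce nonpolyhedral restrictions on earlier decisions, so the method of Theorem 3 no longer applies. We replace it by a procedure that converts nearly feasible martingales into feasible ones. Examples show that neither theorem extends to general random matrices, and that Theorem 6 fails for unbounded data even when all moments are finite.

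Several ingredients have earlier sources. Induced constraints go back to Wets [8] and, for several stages, Olsen [9]; their link with multipliers appears in [3]. Walkup and Wets [10] derived duality from polyhedral constraints and Lipschitz objectives. Eisner and Olsen [11] dualized linear recourse problems in $L^p$ spaces, and we claim no priority for the two-stage linear case of Theorem 3. We also use Hoffman's error bound [12], sign-compatible decompositions in the manner of Cook, Gerards, Schrijver and Tardos [13], and a convergence lemma of Delbaen and Schachermayer [14].

## 2. Information and Dynamics

Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration on a probability space $(\Omega,\mathcal F,\Pr)$. Write $E_t$ for conditional expectation given $\mathcal F_t$, and $\mathcal N^r$ for the adapted processes in $L^r$, of whatever dimension the context requires. The maximum norm of a vector is $|\cdot|$, and the $L^r$ norm is $\|\cdot\|_r$. Relations between random vectors hold componentwise and almost surely. The letter $c$ denotes constants that may change from line to line.

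The matrices are attached to a finite tree with stages $0,\dots,N$. A node $j$ of stage $t$ has an event $\Omega_j\in\mathcal F_t$, and the events of each stage partition $\Omega$. For $t\ge1$ the node has a predecessor $j_-$. We assume that, for some constant $\tau>0$,

$$\Omega_j\subset\Omega_{j_-},\qquad \Pr(\Omega_j\mid\mathcal F_{t-1})\ge\tau\quad\text{on }\Omega_{j_-}.\tag{2.1}$$

An object of stage $t$ is called *nodal* if it is constant on each event $\Omega_j$ of that stage. Deterministic objects correspond to a tree with a single path. The filtration may carry far more information than the tree.

A control $u\in\mathcal N^2$ generates states by

$$x_0=a,\qquad x_t=A_tx_{t-1}+B_tu_{t-1},\tag{2.2}$$

where $a$ is a fixed vector. The primal problem is

$$(\mathcal P)\qquad\text{minimize }\ \Phi(u)=E\sum_{t=0}^N\big[p_t\cdot u_t+\phi_t(u_t)+\psi_t(q_t-C_tx_t-D_tu_t)\big]\ \text{ over }u\in\mathcal N^2.$$

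In §§4 and 6 we assume (2.1) and the following.

**(A1)** The matrices $A_t,B_t,C_t,D_t$ are nodal, and $p,q\in\mathcal N^2$.

**(A2)** With $\delta$ denoting an indicator function,
$$\phi_t=\phi_t^0+\delta_{\{u\,:\,G_tu\ge g_t\}},\qquad\psi_t=\psi_t^0+\delta_{\{z\,:\,G'_tz\ge g'_t\}}.$$
Here $G_t,G'_t$ are nodal, $g,g'\in\mathcal N^2$, and the two polyhedra are almost surely nonempty. The functions $\phi_t^0,\psi_t^0$ are $\mathcal F_t$-measurable in $\omega$, and finite and convex in their vector argument. Their absolute values are at most $m(\omega)+c|\cdot|^2$ for some $m\in L^1$.

The feasible set $K$ of $(\mathcal P)$ consists of the controls satisfying

$$T_tx_t+W_tu_t\ge h_t\qquad(t=0,\dots,N),\tag{2.3}$$

where
$$T_t=\begin{pmatrix}0\\-G'_tC_t\end{pmatrix},\qquad W_t=\begin{pmatrix}G_t\\-G'_tD_t\end{pmatrix},\qquad h_t=\begin{pmatrix}g_t\\g'_t-G'_tq_t\end{pmatrix}.$$

By Theorem 1(a) below, nodal piecewise linear-quadratic functions satisfy (A2). The piecewise linear-quadratic model of [1] is thus included by taking $\Omega$ finite, after padding with dummy variables if dimensions or scenario lengths vary.

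## 3. Duality and Polyhedral Background

Let $V$ be an extended-real-valued convex function on a Banach space, and put $\Psi(v)=\inf_\zeta\{V(\zeta)-\langle v,\zeta\rangle\}$ on the dual space. Conjugate duality [15] gives $\sup\Psi\le V(0)$ and

$$\sup\Psi=\liminf_{\zeta\to0}V(\zeta)\quad\text{if the right side is finite or }\Psi\not\equiv-\infty.\tag{3.1}$$

If $V(0)$ is finite and $V(\zeta)\ge V(0)-c\|\zeta\|$ for all $\zeta$, then $\Psi$ attains the value $V(0)$. We also use the interchange rule [16, 14.60]: the integral of a normal integrand can be minimized pointwise over an $L^r$ space, provided it is not identically $\infty$ there.

For a matrix $W$, put $S(h)=\{e:We\ge h\}$. The following facts hold with a constant $\kappa$ depending only on $W$.

**(F1)** $S(h)\neq\emptyset$ if and only if $r\cdot h\le0$ for every $r$ in a finite generating set of the cone $\{r\ge0:W^*r=0\}$.

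**(F2)** If $S(h)\ne\emptyset$, the Euclidean projection $e'$ of $e$ on $S(h)$ satisfies $|e'-e|\le\kappa|(h-We)_+|$. It depends continuously on $(e,h)$.

**(F3)** If $e\in S(h)$, there is $e'$ with $h\le We'\le We$ and $|e'|\le\kappa|h|$.

The first is Farkas' lemma and the second is Hoffman's bound [12]. For the third, each minimal face of $S(h)$ is the solution set of a subsystem of $We=h$, so it has a point of norm at most $\kappa|h|$. The polyhedron is the convex hull of these points plus $S(0)$. We always choose the $e'$ of least Euclidean norm, which makes the choice measurable.

For random $h$, (F1) shows that $S(h)\ne\emptyset$ almost surely whenever $(h-We^k)_+\to0$ in $L^1$ for some sequence $e^k$.

A proper convex function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Such a function is lower semicontinuous and has a polyhedral domain, and its conjugate is of the same kind [16, 10.21 and 11.14].

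**Theorem 1** (growth of piecewise linear-quadratic functions). *Let $f$ be piecewise linear-quadratic.*

(a) *There is a finite convex function $f^0$ with $|f^0(w)|\le c(1+|w|^2)$ that agrees with $f$ on $\operatorname{dom}f$.*

(b) *Let $r_1,\dots,r_l$ generate the recession cone of $\operatorname{dom}f^*$, and put $\rho(w)=\max\{0,r_1\cdot w,\dots,r_l\cdot w\}$. For some $c>0$ and all $w$,*

$$f(w)-\pi\cdot w\ge\rho(w)^2/c-c(1+|\pi|^2)\qquad(\pi\in\operatorname{dom}f^*),\tag{3.2}$$

$$f(w')\le f(w)+c\,(1+\rho(w'))\,|w'-w|\qquad(w'\in\operatorname{dom}f).\tag{3.3}$$

**Proof.** The pieces $P$ having the same dimension as $\operatorname{dom}f$ already cover it. Compose the formula for $f$ on such a piece with the projection onto the affine hull of $\operatorname{dom}f$. This gives a convex quadratic $f_P$ on the whole space. We have $\nabla f_P(w)\in\partial f(w)$ on the relative interior of $P$, and by closedness on all of $P$.

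Let $f^0$ be the supremum of the tangent affine functions of $f_P$ at points of $P$, over all these pieces. Then $f^0=f$ on $\operatorname{dom}f$, and $f^0$ lies between an affine function and $\max_Pf_P$. This proves (a).

Since $f^*$ grows at most quadratically on its domain, Fenchel's inequality at $\pi+\theta r_j$ gives
$$f(w)-\pi\cdot w\ge\theta\,r_j\cdot w-c(1+|\pi|^2+\theta^2)\qquad(\theta\ge0).$$
Maximization over $\theta$ and $j$ yields (3.2).

For (3.3) it suffices to show that $|\nabla f_P|\le c(1+\rho)$ on $P$. Let $Q$ be the Hessian of $f_P$ and $P^\infty$ the recession cone of $P$. If $d\in P^\infty$ and $\rho(d)=0$, then $\pi\cdot d$ is bounded above on $\operatorname{dom}f^*$. Hence $f$ grows at most linearly along $d$, which forces $Qd=0$. Applying (F2) to the cone $\{d\in P^\infty:\rho(d)=0\}$ now gives $|Qd|\le c\rho(d)$ for all $d\in P^\infty$. The bound follows because $P$ is a compact set plus $P^\infty$, and $\rho$ is Lipschitz. □

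## 4. Duality with Almost Sure Constraints

As in [1], a dual control $v\in\mathcal N^2$ generates prices backward by

$$y_t=E_t[A_{t+1}^*y_{t+1}]+C_t^*v_t,\tag{4.1}$$

where terms with index $N+1$ are zero. The dual problem is

$$(\mathcal D)\qquad\begin{aligned}&\text{maximize over }v\in\mathcal N^2\\&\Psi(v)=E\sum_t\Big[q_t\cdot v_t-\psi_t^*(v_t)-\phi_t^*\big(E_t[B_{t+1}^*y_{t+1}]+D_t^*v_t-p_t\big)\Big]-E[a\cdot y_0].\end{aligned}$$

Summation by parts gives

$$E\sum_tv_t\cdot C_tx_t=E[a\cdot y_0]+E\sum_tu_t\cdot E_t[B_{t+1}^*y_{t+1}].\tag{4.2}$$

For $\zeta\in\mathcal N^2$, let $V(\zeta)$ be the optimal value of $(\mathcal P)$ with $q+\zeta$ in place of $q$. Take the arguments of the $\psi_t$ as new variables and apply (4.2) and the interchange rule. The result is

$$\Psi(v)=\inf_\zeta\{V(\zeta)-E[v\cdot\zeta]\}.\tag{4.3}$$

Our task is therefore to prove that $V$ is lower semicontinuous at $0$.

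We enlarge (2.3) to systems $\bar T_tx_t+\bar W_tu_t\ge\bar h_t$ by backward recursion. Nothing is added at stage $N$. Suppose stage $t\ge1$ has been treated, and let $j$ be one of its nodes. A subscript $j$ on a nodal matrix denotes its value on $\Omega_j$.

For each $r$ in a finite generating set of $\{r\ge0:\bar W_j^*r=0\}$, let $\eta_{jr}$ be the essentially smallest $\mathcal F_{t-1}$-measurable function on $\Omega_{j_-}$ that majorizes $r\cdot\bar h_t$ on $\Omega_j$. This is a conditional essential supremum. At node $j_-$ we adjoin the *induced constraint*

$$\theta_{jr}(u):=r\cdot\bar T_j(A_jx_{t-1}+B_ju_{t-1})\ge\eta_{jr}.\tag{4.4}$$

After padding with zero rows, the enlarged matrices are nodal. Define the residuals
$$R_t=|(h_t-T_tx_t-W_tu_t)_+|,\qquad R(u)=\sum_t\|R_t\|_2,$$
and define $\bar R_t$ and $\bar R(u)$ likewise for the enlarged systems.

**Theorem 2** (error bounds). *Suppose that $K\ne\emptyset$ or that $h\in\mathcal N^\infty$. Then the recursion produces $\bar h\in\mathcal N^2$, and the enlarged systems also describe $K$. Moreover:*

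(a) *For each $\varepsilon>0$ there is $c_\varepsilon$ with $\bar R(u)\le\varepsilon+c_\varepsilon R(u)$ for all $u\in\mathcal N^2$.*

(b) *If $\inf R=0$, then $K\ne\emptyset$ and $\operatorname{dist}_2(u,K)\le c\bar R(u)$ for all $u\in\mathcal N^2$.*

**Proof.** Assume inductively that $\bar h_t\in L^2$ and that every $u\in K$ satisfies the enlarged system of stage $t$. Fix $j,r$ and drop these subscripts. By (2.1),
$$\eta\ge\eta^0:=\frac{E_{t-1}[1_{\Omega_j}\,r\cdot\bar h_t]}{\Pr(\Omega_j\mid\mathcal F_{t-1})}\in L^2(\Omega_{j_-}).$$
If $u\in K$, multiplying the stage $t$ system by $r$ gives $\theta(u)\ge r\cdot\bar h_t$ on $\Omega_j$. Hence $\theta(u)\ge\eta$. Thus $u$ satisfies (4.4), and $\eta\in L^2$ when $K\neq\emptyset$. When $h$ is bounded, every $\eta$ is bounded by the same induction.

To prove (a), fix $\delta>0$ and put
$$O=\Omega_j\cap\{r\cdot\bar h_t>\eta-\delta\},\qquad\beta=\Pr(O\mid\mathcal F_{t-1}).$$
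Then $\beta>0$ on $\Omega_{j_-}$, since otherwise $\eta$ could be lowered by $\delta$ where $\beta=0$.

Every $u\in\mathcal N^2$ satisfies $\theta(u)\ge r\cdot\bar h_t-c\bar R_t$ on $\Omega_j$. Multiply by $1_O$ and by $1_{\Omega_j}$ in turn, and take conditional expectations. On $\Omega_{j_-}$ this gives
$$\theta(u)\ge\eta-\delta-\frac c\beta E_{t-1}\bar R_t,\qquad\theta(u)\ge\eta^0-\frac c\tau E_{t-1}\bar R_t.$$
For $0<\delta'\le\tau$ we conclude that
$$(\eta-\theta(u))_+\le\delta+(\eta-\eta^0)1_{\{\beta<\delta'\}}+\frac c{\delta'}E_{t-1}\bar R_t.$$
The middle term does not depend on $u$ and tends to $0$ in $L^2$ as $\delta'\downarrow0$. There are finitely many pairs $j,r$, so for each $\varepsilon>0$,
$$\|\bar R_{t-1}\|_2\le\|R_{t-1}\|_2+\varepsilon+c_\varepsilon\|\bar R_t\|_2.$$
Since $\bar R_N=R_N$, backward induction proves (a). At each step the inductive estimate is used with tolerance $\varepsilon/c_\varepsilon$.

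For (b), part (a) gives $\inf\bar R=0$. The enlarged system of stage $0$ is therefore almost surely solvable, by (F1). Given $u$, construct $u'$ and its states $x'$ forward in time, taking $u'_t$ to be the projection of $u_t$ on
$$\{e:\bar W_te\ge\bar h_t-\bar T_tx'_t\}.$$
For $t\ge1$ this set is nonempty by (F1), because (4.4) holds at the preceding stage. By (F2), $|u'_t-u_t|\le c(\bar R_t+|x'_t-x_t|)$. With (2.2) this yields $|u'-u|\le c\sum_t\bar R_t$. Hence $u'\in K$ and the bound holds. □

Write the induced constraints of stage $t$ collectively as $\hat C_tx_t+\hat D_tu_t\ge\eta_t$. Let $(\hat{\mathcal P})$ be the problem in which they are explicit: $\psi_t$ acquires the further argument $\eta_t-\hat C_tx_t-\hat D_tu_t$, which is constrained to be nonpositive. Let $(\hat{\mathcal D})$ be its dual.

**Theorem 3** (duality for general distributions). *Assume (2.1), (A1) and (A2).*

(a) *If $(\mathcal P)$ is feasible, then $\inf(\mathcal P)=\sup(\mathcal D)$.*

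(b) *If $q,g,g'$ are bounded, then $\inf(\mathcal P)=\sup(\mathcal D)$ unless $\inf(\mathcal P)=\infty$ and $\sup(\mathcal D)=-\infty$.*

(c) *If $\inf(\mathcal P)$ is finite, then $(\hat{\mathcal D})$ has an optimal solution with that value.*

**Proof.** Put $\alpha=\inf(\mathcal P)$. Weak duality settles the case $\alpha=-\infty$, so suppose first that $\alpha$ is finite. The function
$$\Gamma(u,\zeta)=E\sum_t\big[p_t\cdot u_t+\phi_t^0(u_t)+\psi_t^0(q_t+\zeta_t-C_tx_t-D_tu_t)\big]$$
is convex and bounded on bounded sets. Hence $(d,\zeta)\mapsto\inf_{u\in K}\Gamma(u+d,\zeta)$ is convex, equals $\alpha$ at the origin, and is bounded above near the origin. It therefore has a subgradient there, so that
$$\Gamma(u,\zeta)\ge\alpha-c\big(\operatorname{dist}_2(u,K)+\|\zeta\|_2\big)\qquad\text{for all }u,\zeta.\tag{4.5}$$

A control that is feasible under the perturbation $\zeta$ has $R(u)\le c\|\zeta\|_2$. Theorem 2 and (4.5) give
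$$V(\zeta)\ge\alpha-c\varepsilon-c'_\varepsilon\|\zeta\|_2,$$
with $c$ independent of $\varepsilon$. Thus $\liminf_{\zeta\to0}V(\zeta)=\alpha$, and (3.1) proves (a).

In $(\hat{\mathcal P})$ the perturbation acts on both $q$ and $\eta$, and a feasible control has $\bar R(u)\le c\|\zeta\|_2$. By Theorem 2(b) and (4.5), the perturbed value is at least $\alpha-c\|\zeta\|_2$. This proves (c).

For (b), it remains to consider finite $\sup(\mathcal D)$. By (3.1), arbitrarily small perturbations admit feasible controls, so $\inf R=0$. Since $h$ is bounded, Theorem 2 gives $K\ne\emptyset$, and (a) applies. □

The following examples mark the limits of the theorem. In all our examples $\mathcal F_0$ is trivial.

**Example 1** (attainment and infeasibility). Let $\xi$ be revealed at stage $1$.

- If $\xi$ is Gaussian, the infimum $0$ of $E(\xi-u_0)_+$ is not attained.
- If $\xi$ is uniform on $[0,1]$, minimize $u_0$ subject to $u_0\ge\xi$. The dual maximizes $E[v\xi]$ over $v\ge0$ with $Ev=1$, and has no solution.
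- If $\xi$ is Gaussian and the cost is zero, the constraint $u_0\ge\xi$ is infeasible while the dual value is $0$.

So neither attainment assertion of [1] extends, and boundedness cannot be dropped from (b).

**Example 2** (infinitely many constraint directions). *Every* infinite set of Euclidean unit vectors supports a problem with a gap, of a kind familiar in semi-infinite programming. Choose $\nu_k$ in the set with $\nu_k\to\nu$, $\nu_k\ne\nu$, and $(\nu_k-\nu)/|\nu_k-\nu|\to d$. Then $d\cdot\nu=0$. After discarding finitely many terms, $d\cdot\nu_k>0$ and $\nu\cdot\nu_k\ge\frac12$.

Give each $k$ positive probability, and minimize $\max\{\nu\cdot u_0,-1\}$ subject to $\nu_k\cdot u_0\ge0$ for all $k$. The value is $0$, and $u_0=\nu$ is strictly feasible. For any nonzero multiplier $v\ge0$, the Lagrangian tends to $-\infty$ along $d$. The dual value is therefore $-1$.

**Example 3** (the lower bound in (2.1)). Let $O\in\mathcal F_2$, with $\beta=\Pr(O\mid\mathcal F_1)$ uniform on $(0,1)$. Minimize $Eu_1$ subject to $1_Ou_1\ge0$. The value is $0$. Dual feasibility requires $E_1[1_Ov]=1$, whence $E_1v^2\ge1/\beta$. No $v\in L^2$ satisfies this.

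## 5. Symmetric Duality with Conditional Expectations

We now let the term of stage $t$ depend on forecasts of later decisions. Take deterministic matrices $D_{ts}$ for all $0\le s,t\le N$, and define the mutually adjoint operators
$$(\mathbf Du)_t=E_t\sum_sD_{ts}u_s,\qquad(\mathbf D^*v)_s=E_s\sum_tD_{ts}^*v_t.$$
Let $\phi_t,\psi_t$ be deterministic piecewise linear-quadratic functions, and let $p,q\in\mathcal N^\infty$. The two problems are

$$(\mathcal P')\qquad\text{minimize }\ E\sum_t\big[p_t\cdot u_t+\phi_t(u_t)+\psi_t(q_t-(\mathbf Du)_t)\big]\ \text{ over }u\in\mathcal N^\infty,$$

$$(\mathcal D')\qquad\text{maximize }\ E\sum_t\big[q_t\cdot v_t-\psi_t^*(v_t)-\phi_t^*((\mathbf D^*v)_t-p_t)\big]\ \text{ over }v\in\mathcal N^\infty.$$

Eliminating the states from (2.2) with deterministic matrices gives this form with $D_{ts}=0$ for $s>t$. The remaining blocks allow, through auxiliary variables, bounds on conditional expected shortfalls or on the conditional value-at-risk of a shortage.

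Already the constraint $E(\xi-u')_+\le u''$ defines a nonpolyhedral set when $\xi$ is uniform, so no finite list like (4.4) is available. We begin instead with a single transition.

**Theorem 4** (linear systems with zero conditional mean). *For each matrix $W$ there is a constant $\kappa$ with the following property. Let $\mathcal G\subset\mathcal H$ be $\sigma$-fields, let $h\in L^\infty(\mathcal H)$, and put*
$$\mathcal M=\{e\in L^1(\mathcal H):E[e\mid\mathcal G]=0\},\qquad\mathcal S=\{e\in\mathcal M:We\ge h\}.$$

(a) *If $\|(h-We^k)_+\|_1\to0$ for some $e^k\in\mathcal M$, then $\mathcal S$ contains an element $e$ with $\|e\|_\infty\le\kappa\|h\|_\infty$.*

(b) *If $\mathcal S\ne\emptyset$, then for every $e\in\mathcal M$ there is $e'\in\mathcal S$ with $\|e'-e\|_1\le\kappa\|(h-We)_+\|_1$.*

*Both assertions also hold with $\mathcal M=L^1(\mathcal H)$.*

**Proof.** The last sentence follows directly from (F1) and (F2).

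(a) The set $S(h)$ is almost surely nonempty. Let $\tilde e^k$ be the projection of $e^k$ on it. By (F2), $\mu^k=E[\tilde e^k\mid\mathcal G]$ tends to $0$ in $L^1$. By (F3) there are $d^k$ with $h\le Wd^k\le W\tilde e^k$ and $|d^k|\le c|h|$. Conditioning the second inequality gives
$$W\big(d^k-E[d^k\mid\mathcal G]\big)\ge h-W\mu^k.$$
The vectors in parentheses lie in $\mathcal M$ and are bounded by $2c\|h\|_\infty$. The limit of a subsequence converging weakly in $L^2$ is the required element.

(b) Let $\tilde e$ be the projection of $e$ on $S(h)$, and put $\mu=E[\tilde e\mid\mathcal G]$. Both $\|\tilde e-e\|_1$ and $\|\mu\|_1$ are at most $c\|(h-We)_+\|_1$. Fix $\hat e\in\mathcal S$.

Prescribing a weak sign for each component of $Wd$ defines a polyhedral cone of vectors $d$. Let $d_1,\dots,d_l$ be a list containing generators for each of these finitely many cones. At each $\omega$, take the first such cone containing $\hat e-\tilde e$ and the least-norm representation by its generators:
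$$\hat e-\tilde e=\sum_i\lambda_id_i,\qquad\lambda_i\ge0.$$
The $\lambda_i$ are measurable, and integrable by (F2). For each row of $W$, the terms $\lambda_iWd_i$ have a common sign. So whenever $0\le\theta_i\le1$, each component of $W(\tilde e+\sum_i\theta_i\lambda_id_i)$ lies between those of $W\tilde e$ and $W\hat e$, and is at least that of $h$.

Put $b_i=E[\lambda_i\mid\mathcal G]$, so that $\sum_ib_id_i=-\mu$. Apply (F3) to the system $b'\ge0$, $\sum_ib'_id_i=-\mu$. It gives a $\mathcal G$-measurable solution with $b'\le b$ and $|b'|\le c|\mu|$. Take $\theta_i=b'_i/b_i$, with $0/0=0$, and set $e'=\tilde e+\sum_i\theta_i\lambda_id_i$. Then $e'\in\mathcal S$ and
$$\|e'-\tilde e\|_1\le c\sum_iEb'_i\le c\|\mu\|_1.$$
All constants depend only on $W$. □

To apply this at successive stages, we must ensure that a correction at one stage leaves the next system solvable. We do so by keeping the corrected process above suitable bounded floors.

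**Theorem 5** (restoration of feasibility). *Let $\mathbf AX=\sum_{t=0}^NM_tE_tX$ for deterministic matrices $M_t$, and let $b\in L^\infty(\mathcal F_N)$. Suppose $X^k\in L^1(\mathcal F_N;\mathbb R^n)$ satisfy $X^k\ge0$ and $\mathbf AX^k\to b$ in $L^1$, and their first components are bounded in $L^2$. Then for every $\varepsilon>0$ there are a convex combination $\tilde X$ of the $X^k$ and a vector $Y\in L^\infty(\mathcal F_N;\mathbb R^n)$ such that*
$$Y\ge0,\qquad\mathbf AY=b,\qquad(1+\|Y^{(1)}\|_\infty)\,\|Y-\tilde X\|_1\le\varepsilon,$$
*where $Y^{(1)}$ is the first component of $Y$.*

**Proof.** Put $E_{-1}=0$, $\Delta_t=E_t-E_{t-1}$ and $L_t=\sum_{s\ge t}M_s$. Then $\Delta_t\mathbf AX=L_t\Delta_tX$. Thus $\mathbf AX=b$ is equivalent to $L_t\Delta_tX=\Delta_tb$ for all $t$.

*Step 1: limits.* By [14, Lemma A1.1], any sequence of nonnegative random variables has convex combinations of its tails that converge almost surely in $[0,\infty]$. Passing to such combinations preserves our hypotheses and any limits already obtained. Apply Mazur's lemma once, and then this lemma finitely many times. We may thereby assume that the first components of $X^k$ converge in $L^2$ to some $\sigma$, and that
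$$X_t^k:=E_tX^k\to\xi_t\in[0,\infty]^n\quad\text{almost surely, for every }t.$$

*Step 2: floors.* We construct constants $c_t\ge0$ and bounded $\mathcal F_t$-measurable vectors $e_t$ such that $Z_t=\min\{\xi_t,c_t\}$ and $Z_{-1}=0$ satisfy

$$E_{t-1}e_t=0,\qquad L_te_t=\Delta_tb,\qquad Z_{t-1}+e_t\ge Z_t.\tag{5.1}$$

The first condition is vacuous for $t=0$. Whatever $c_t$ is, bounded convergence gives

$$\varepsilon_t^k:=\|L_t\Delta_tX^k-\Delta_tb\|_1+\|(Z_t-X_t^k)_+\|_1\to0.\tag{5.2}$$

Start with $c_N=0$, and suppose $c_t$ has been chosen for some $t\ge1$. Let $\kappa\ge1$ be a constant of Theorem 4 valid for all the systems "$L_te$ prescribed, $e_J$ bounded below", where $J\subset\{1,\dots,n\}$. Define
$$\lambda_0=\max\{1,c_t,\|\Delta_tb\|_\infty\},\qquad\lambda_{m+1}=(\kappa+1)\lambda_m,\qquad c_{t-1}=\lambda_{n+1}.$$
At each $\omega$, one of the $n+1$ intervals $(\lambda_m,\lambda_{m+1}]$, $0\le m\le n$, contains no component of $\xi_{t-1}$. Take the least such $m$, and let $J$ index the components that are at most $\lambda_m$. The values of $(m,J)$ partition $\Omega$ into finitely many events $O\in\mathcal F_{t-1}$.

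For one such event consider the system

$$E_{t-1}e=0,\qquad L_te=1_O\Delta_tb,\qquad e_J\ge1_O(Z_t-\xi_{t-1})_J,\tag{5.3}$$

with right sides understood to be zero off $O$. These right sides are bounded by $\lambda_m$. Put
$$O_k=O\cap\{|(X_{t-1}^k-\xi_{t-1})_J|\le1\}\in\mathcal F_{t-1},$$
and test (5.3) with $1_{O_k}\Delta_tX^k$, which has conditional mean zero. The $L^1$ norm of its violation is at most
$$\varepsilon_t^k+\|1_{O_k}(X_{t-1}^k-\xi_{t-1})_J\|_1+\lambda_m\Pr(O\setminus O_k),$$
and this tends to $0$. By Theorem 4(a), (5.3) has a solution $e$ with $|e|\le\kappa\lambda_m$.

Let $e_t$ equal this solution on $O$. The first two conditions of (5.1) then hold. The third holds in the components belonging to $J$, since $Z_{t-1}$ and $\xi_{t-1}$ agree there. Every other component of $Z_{t-1}$ is at least $\lambda_{m+1}$, so the same component of $Z_{t-1}+e_t$ is at least $\lambda_{m+1}-\kappa\lambda_m=\lambda_m\ge c_t$. This proves (5.1) for $t\ge1$.

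For $t=0$, use (5.2) and Theorem 4(a) without the mean condition.

*Step 3: correction.* Put $\gamma_t=\sum_{s\le t}\|e_s\|_\infty$. Fix $k$ and a constant vector $\Lambda\in\mathbb R_+^n$. Starting from $Y_{-1}=0$, we choose $\mathcal F_t$-measurable increments $d$ and put $Y_t=Y_{t-1}+d$, subject to

$$E_{t-1}d=0,\qquad L_td=\Delta_tb,\qquad Z_t\le Y_{t-1}+d\le\Lambda+\gamma_t\mathbf 1.\tag{5.4}$$

By (5.1) and the bounds from the preceding stage, $d=e_t$ solves this system. The increment $\Delta_tX^k$ satisfies the mean condition and violates the others, in $L^1$, by at most
$$\varepsilon_t^k+\|(X_t^k-\Lambda)_+\|_1+\|Y_{t-1}-X_{t-1}^k\|_1.$$
By Theorem 4(b), we can choose a solution $d$ whose $L^1$ distance from $\Delta_tX^k$ is at most a constant times this quantity. The constant depends only on $L_t$.

The vector $Y=Y_N$ is bounded and nonnegative, and $E_tY=Y_t$. Hence $\mathbf AY=b$. Induction on $t$ and Jensen's inequality give

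$$\|Y-X^k\|_1\le c\Big(\sum_t\varepsilon_t^k+\|(X^k-\Lambda)_+\|_1\Big).\tag{5.5}$$

Also $Y^{(1)}\le\lambda+\gamma_N$, where $\lambda$ is the first component of $\Lambda$. Neither $c$ nor $\gamma_N$ depends on $k$ or $\Lambda$.

Since $\sigma\in L^2$, we have $\lambda E(\sigma-\lambda)_+\le E[\sigma^21_{\{\sigma>\lambda\}}]\to0$ as $\lambda\to\infty$. Choose $\lambda$ with
$$c\,(1+\lambda+\gamma_N)\,E(\sigma-\lambda)_+<\varepsilon.$$
Next take $k$ large, and finally take the other components of $\Lambda$ large. Then (5.5) gives the assertion with $\tilde X=X^k$. □

**Theorem 6** (symmetric duality). *Let the matrices $D_{ts}$ and the piecewise linear-quadratic functions $\phi_t,\psi_t$ be deterministic, and let $p,q$ be bounded and adapted. On any filtered probability space with finitely many stages,*
$$\inf(\mathcal P')=\sup(\mathcal D')$$
*unless both problems are infeasible.*

**Proof.** Replacing $(p,q,\mathbf D,\phi,\psi)$ by $(-q,-p,-\mathbf D^*,\psi^*,\phi^*)$ interchanges the two problems up to sign. We may therefore assume that $(\mathcal D')$ has a feasible solution $\hat v$. By weak duality, we may also assume that $\alpha=\sup(\mathcal D')$ is finite, and it suffices to show $\inf(\mathcal P')\le\alpha$.

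For $w=(u,z)$ put
$$f(w)=\sum_t[\phi_t(u_t)+\psi_t(z_t)],\qquad I(w)=E[p\cdot u+f(w)].$$
For $\zeta\in\mathcal N^1$, let $V(\zeta)$ be the infimum of $I(u,z)$ over $u\in\mathcal N^\infty$ with $z=q+\zeta-\mathbf Du$. By the interchange rule, the objective of $(\mathcal D')$ is $\inf_\zeta\{V(\zeta)-E[v\cdot\zeta]\}$. Hence (3.1) provides adapted integrable $w^k=(u^k,z^k)$ with
$$\zeta^k:=z^k+\mathbf Du^k-q\to0\ \text{ in }L^1,\qquad I(w^k)\to\alpha.$$

The bounded vector $\pi=(\mathbf D^*\hat v-p,\hat v)$ lies in $\operatorname{dom}f^*$ almost surely, and
$$E[f(w^k)-\pi\cdot w^k]=I(w^k)-E[\hat v\cdot(q+\zeta^k)]$$
is bounded. By (3.2), $\sigma^k=\rho(w^k)$ is bounded in $L^2$.

Consider the following conditions on an $\mathcal F_N$-measurable pair $(\sigma,w)$:

$$w_t=E_tw_t\ \text{ for all }t,\qquad z+\mathbf Du=q,\qquad w\in\operatorname{dom}f,\qquad\sigma\ge\rho(w).\tag{5.6}$$

The last two are finite systems of deterministic linear inequalities. Introduce slack variables for them, and write $w$ as a difference of nonnegative vectors. Then (5.6) takes the form $X\ge0$, $\mathbf AX=b$ of Theorem 5, with $b$ bounded and $\sigma$ as the first component. The pairs $(\sigma^k,w^k)$ give integrable $X^k\ge0$ whose only error in the equations is $\zeta^k$.

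Fix $\varepsilon>0$ and apply Theorem 5 to a tail on which $I(w^k)\le\alpha+\varepsilon$. We obtain a convex combination $\tilde w$ of that tail and a bounded solution $(\sigma',w')$ of (5.6) with
$$(1+\|\sigma'\|_\infty)\,\|w'-\tilde w\|_1\le2\varepsilon.$$
Convexity gives $I(\tilde w)\le\alpha+\varepsilon$. Since $p$ is bounded and $\rho(w')\le\sigma'$, (3.3) gives
$$\inf(\mathcal P')\le I(w')\le I(\tilde w)+c\,(1+\|\sigma'\|_\infty)\,\|w'-\tilde w\|_1\le\alpha+(1+2c)\varepsilon.$$
Let $\varepsilon\downarrow0$. □

Theorem 3 allows unbounded data and nodal matrices. Neither can be allowed in Theorem 6.

**Example 4** (unbounded data). Let $O\in\mathcal F_2$ and $\beta=\Pr(O\mid\mathcal F_1)$, with $1/\beta-1$ exponentially distributed. With $u_0=(u',u'')$, minimize $-u'$ subject to
$$u'\le E_1u_2,\qquad u_2\le u'',\qquad u_2\le1_O/\beta.$$
The only random coefficient is the right side $1_O/\beta$, which has all moments. The constraints imply $u'\le\beta u''$ almost surely, and hence $u'\le0$. The zero control is feasible, so the value is $0$.

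Let $v,v',v''\ge0$ be the three multipliers, with $v$ being $\mathcal F_1$-measurable. Dual feasibility means $Ev=1$, $Ev'=0$ and $v'+v''=v$. It holds for $(v,v',v'')=(1,0,1)$. Every feasible triple has value $-E[v1_O/\beta]=-1$. By symmetry, an unbounded cost vector can also cause a gap.

**Example 5** (a matrix with two values). Let $\beta=\Pr(O\mid\mathcal F_1)$ be uniform on $(\frac12,\frac23)$, so that a tree branching into $O$ and its complement satisfies (2.1). With $u_0=(u',u'')$, minimize $\max\{u',-1\}$ subject to
$$E_1\big[u'+(1_O-\tfrac12)u''\big]\ge0.$$
The constraint forces $u'\ge0$, and the value is $0$. A feasible multiplier $v\ge0$ must satisfy $E[v(\beta-\frac12)]=0$. Hence $v=0$, and the dual value is $-1$.

## 6. Optimality Conditions and Decomposition by Stages

We return to the model of §2. By Example 1, the optimality conditions of [1, Theorems 7 and 8] need not hold at a solution when the distributions are general. They become necessary once the finitely many induced constraints of each stage receive prices.

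Given $\bar u,\bar v,\bar\mu\in\mathcal N^2$, let $\bar x$ be the state trajectory of $\bar u$, and define
$$\bar y_t=E_t[A_{t+1}^*\bar y_{t+1}]+C_t^*\bar v_t+\hat C_t^*\bar\mu_t,$$
$$\bar p_t=p_t-E_t[B_{t+1}^*\bar y_{t+1}],\qquad\bar q_t=q_t-C_t\bar x_t,\qquad\bar\eta_t=\eta_t-\hat C_t\bar x_t.$$
For each $t$ and $\omega$, these determine the finite-dimensional problem

$$(\bar{\mathcal P}_{t,\omega})\qquad\text{minimize }\ \bar p_t\cdot u_t+\phi_t(u_t)+\psi_t(\bar q_t-D_tu_t)\ \text{ subject to }\hat D_tu_t\ge\bar\eta_t.$$

**Theorem 7** (decomposition with square integrable prices). *Assume (2.1), (A1) and (A2), and let $(\mathcal P)$ be feasible. A control $\bar u\in\mathcal N^2$ is optimal if and only if there are $\bar v,\bar\mu\in\mathcal N^2$ such that, almost surely for each $t$,*

$$\begin{gathered}D_t^*\bar v_t+\hat D_t^*\bar\mu_t-\bar p_t\in\partial\phi_t(\bar u_t),\qquad\bar v_t\in\partial\psi_t(\bar q_t-D_t\bar u_t),\\\bar\mu_t\ge0,\qquad\hat D_t\bar u_t\ge\bar\eta_t,\qquad\bar\mu_t\cdot(\hat D_t\bar u_t-\bar\eta_t)=0.\end{gathered}\tag{6.1}$$

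*In that case $\bar u_t(\omega)$ solves $(\bar{\mathcal P}_{t,\omega})$ for almost every $\omega$, with multipliers $\bar v_t(\omega)$ and $\bar\mu_t(\omega)$.*

**Proof.** By Theorem 2, $(\mathcal P)$ and $(\hat{\mathcal P})$ have the same feasible controls and the same objective values. Subtract the objective of $(\hat{\mathcal D})$ at $(\bar v,\bar\mu)$ from that of $(\hat{\mathcal P})$ at $\bar u$. By (4.2) for the enlarged problem, the difference is the expected sum of the gaps in Fenchel's inequality for $\phi_t$, for $\psi_t$, and for the indicator of the nonpositive orthant.

These gaps are nonnegative, and they all vanish exactly when (6.1) holds. Thus (6.1) implies optimality by weak duality. Conversely, if $\bar u$ is optimal, the value is finite, and Theorem 3(c) supplies $(\bar v,\bar\mu)$ for which the difference is zero. The last assertion follows from the subgradient inequalities in (6.1). □

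## References

1. R. T. Rockafellar, "Duality and optimality in multistage stochastic programming," Ann. Oper. Res. 85 (1999), 1–19.
2. R. T. Rockafellar and R. J-B Wets, "Stochastic convex programming: basic duality," Pacific J. Math. 62 (1976), 173–195.
3. R. T. Rockafellar and R. J-B Wets, "The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints," SIAM J. Control Optim. 16 (1978), 16–36.
4. T. Pennanen and A.-P. Perkkiö, "Duality in convex stochastic optimization," arXiv:2205.02045 (2022).
5. T. Pennanen and A.-P. Perkkiö, "Dual solutions in convex stochastic optimization," arXiv:2205.15825 (2022).
6. S. Álvarez, J. Deride and C. Hermosilla, "On the value function of convex Bolza problems governed by stochastic difference equations," arXiv:2601.05207 (2026).
7. R. T. Rockafellar and R. J-B Wets, "Generalized linear-quadratic problems of deterministic and stochastic optimal control in discrete time," SIAM J. Control Optim. 28 (1990), 810–822.
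8. R. J-B Wets, "Programming under uncertainty: the solution set," SIAM J. Appl. Math. 14 (1966), 1143–1151.
9. P. Olsen, "Multistage stochastic programming with recourse: the equivalent deterministic problem," SIAM J. Control Optim. 14 (1976), 495–517.
10. D. W. Walkup and R. J-B Wets, "Some practical regularity conditions for nonlinear programs," SIAM J. Control 7 (1969), 430–436.
11. M. J. Eisner and P. Olsen, "Duality for stochastic programming interpreted as L.P. in $L_p$-space," SIAM J. Appl. Math. 28 (1975), 779–792.
12. A. J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards 49 (1952), 263–265.
13. W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," Math. Programming 34 (1986), 251–264.
14. F. Delbaen and W. Schachermayer, "A general version of the fundamental theorem of asset pricing," Math. Ann. 300 (1994), 463–520.
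15. R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.
16. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, 1998.
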